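# A James Theorem for Weak Precompactness and for the First Baire Class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a nonempty bounded subset of a real Banach space is weakly precompact if and only if every continuous linear functional has a weakly Cauchy maximizing sequence in it. More generally, let a proper function on a real Hausdorff locally convex space be perturbed by the functionals of a nonempty Mackey open set. If each perturbation is bounded below and has a weakly Cauchy minimizing sequence, then the sublevel sets of these perturbations contain no $\ell^1$-sequence. A quantitative form holds with an arbitrarily small loss in the $\ell^1$-constant. For separable Banach spaces we also show that James' theorem remains true when the space is replaced by the first Baire class of its bidual, or by any of the small Baire classes of Kechris and Louveau. It fails for the second Baire class of $C[0,1]$.

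*Keywords:* James' theorem, weak precompactness, $\ell^1$-sequence, minimizing sequence, sublevel, subdifferential, first Baire class.

*2020 Mathematics Subject Classification:* 46A50, 46B10, 46B20, 26A21.

## 1. Introduction

Let $X$ be a real Hausdorff locally convex space with topological dual $X^*$, and let $f:X\to\mathbb R\cup\{+\infty\}$ be *proper*, that is, not identically $+\infty$. For $x^*\in X^*$ and $\gamma\in\mathbb R$ consider the sublevel set
$$L_f(x^*,\gamma):=\{x\in X: f(x)-\langle x^*,x\rangle\le\gamma\}.$$
James' theorem [8] detects weak compactness of a set through the attainment of suprema. Versions for functions on Banach spaces can be found in [6, 24]. Pérez-Aros and Thibault proved the following one in [17, Theorem 3.9] and developed its consequences in [18].

**Theorem 1.1.** ([17]) *Assume that $X$ is complete and that $U\subset X^*$ is nonempty and open for the Mackey topology $\tau(X^*,X)$. If $f-x^*$ attains its minimum for each $x^*\in U$, then $L_f(x^*,\gamma)$ is relatively weakly compact for all $x^*\in U$ and $\gamma\in\mathbb R$.*

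We fix some terminology. The *conjugate* of $f$ is $f^*(x^*):=\sup_X(x^*-f)$, so $\operatorname{dom}f^*$ consists of those $x^*$ for which $f-x^*$ is bounded below. For such $x^*$, a sequence $(x_n)$ is *minimizing* for $f-x^*$ if
$$f(x_n)-\langle x^*,x_n\rangle\to-f^*(x^*).$$
A sequence $(x_n)$ in a bounded set $C$ is *maximizing* for $x^*$ if $\langle x^*,x_n\rangle\to\sup_Cx^*$. A set is *weakly precompact* if each of its sequences has a weakly Cauchy subsequence.

Given a continuous seminorm $p$ and $\delta>0$, we call $(x_n)$ a *$(p,\delta)$-sequence* if
$$p\Big(\sum_{n=1}^k a_nx_n\Big)\ge\delta\sum_{n=1}^k|a_n|\qquad\text{for all }k\text{ and all }a_1,\dots,a_k\in\mathbb R.$$
An *$\ell^1$-sequence* is a bounded sequence which is a $(p,\delta)$-sequence for some $p$ and $\delta$. Following [11], we call a set *tame* if it is bounded and contains no $\ell^1$-sequence. By Rosenthal's theorem [22], the tame subsets of a Banach space are exactly the weakly precompact ones.

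The purpose of this paper is to show that weak precompactness obeys a James theorem of its own. One well-behaved sequence for each functional is enough to control all the sequences of the set.

**Theorem 1.2.** *Let $C$ be a nonempty bounded subset of a real Banach space, or of any real metrizable locally convex space. Then $C$ is weakly precompact if and only if every continuous linear functional has a weakly Cauchy maximizing sequence in $C$.*

This follows from the next counterpart of Theorem 1.1. It assumes neither completeness nor separability of $X$, and neither convexity nor semicontinuity of $f$.

**Theorem 1.3.** *Let $f$ be a proper function on a real Hausdorff locally convex space $X$, and let $U\subset\operatorname{dom}f^*$ be nonempty and Mackey open. Assume that $f-x^*$ has a weakly Cauchy minimizing sequence for each $x^*\in U$. Then $L_f(x^*,\gamma)$ is tame for all $x^*\in U$ and $\gamma\in\mathbb R$. If $X$ is metrizable, these sets are weakly precompact.*

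Theorem 3.3 below is more precise. Whenever one of these sublevel sets contains a $(p,\delta)$-sequence and $0<\delta'<\delta$, it produces $x^*\in U$ such that *every* minimizing sequence of $f-x^*$ has a $(p,\delta')$-subsequence.

When $X$ is a Banach space, the limits of weakly Cauchy sequences form the first Baire class $\mathcal B_1(X)\subset X^{**}$. One may then ask which spaces between $X$ and $X^{**}$ can replace $X$ in James' theorem and in its subdifferential forms [13, 14], [18, Theorem 4.2]. Section 4 shows that, for separable $X$, this is possible for $\mathcal B_1(X)$ and for every member of the Kechris–Louveau scale leading from $X$ to $\mathcal B_1(X)$. It is not possible for the higher Baire classes of $C[0,1]$.

To our knowledge these results are new even for the unit ball of a separable Banach space. Rosenthal's theorem has been used in this subject before, notably by Morillon [15] and by Pfitzner [19], who relies on its quantitative form due to Behrends [1]. In those works suprema are attained and the conclusion is weak compactness. The closest quantitative result is that of Cascales, Kalenda and Spurný [5], which finds a functional whose maximizers in $X^{**}$ are all far from $X$. Such maximizers may still be limits of sequences from $X$, as they always are in $c_0$.

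Our proof restricts $f^*$ to countably many directions and approximates a strongly oscillating approximate subgradient by an average of gradients. We then show that one of those gradients must oscillate as well. To avoid separability, the directions are chosen in generic fibres of an irreducible map. This last step plays the role that the extraction of a subsequence plays in Pryce's proof [20] of James' theorem.

## 2. Preliminaries

In Sections 2 and 3, $X$ is an arbitrary real Hausdorff locally convex space. We write $\mathbb N=\{1,2,\dots\}$, $\Delta:=\{-1,1\}^{\mathbb N}$ and $D^\circ:=\{x^*\in X^*:\sup_Dx^*\le1\}$. The indicator function $\iota_C$ equals $0$ on $C$ and $+\infty$ elsewhere.

For a continuous seminorm $p$, the set
$$K_p:=\{y\in X^*:|\langle y,x\rangle|\le p(x)\text{ for all }x\in X\}$$
always carries the weak\* topology, in which it is compact. Its span $E_p$ is a Banach space with unit ball $K_p$. If $(x_n)$ is a $(p,\delta)$-sequence, the Hahn–Banach theorem shows that
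$$\text{for each }t\in\Delta\text{ there is }y\in K_p\text{ with }\langle y,x_n\rangle=\delta\,t(n)\text{ for all }n.\tag{1}$$
In particular $(x_n)$ is not weakly Cauchy.

By (1) and Šmulian's theorem in the normed spaces $X/\ker p$, weakly compact sets are tame. If $X$ is metrizable, Rosenthal's theorem in countably many of these normed spaces and a diagonal argument show that tame sets are weakly precompact.

Call $U\subset X^*$ *tamely open* if for each $x^*\in U$ there is a nonempty absolutely convex tame set $D$ with $x^*+D^\circ\subset U$. Mackey open sets are tamely open. If $U\subset\operatorname{dom}f^*$ is tamely open, then
$$L_f(x^*,\gamma)\text{ is bounded for all }x^*\in U,\ \gamma\in\mathbb R.\tag{2}$$
Indeed, given $y\in X^*$ we have $x^*+sy\in U$ for some $s>0$, and $s\langle y,x\rangle\le f^*(x^*+sy)+\gamma$ on $L_f(x^*,\gamma)$. So this set is weakly bounded, hence bounded.

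For a real function $g$ on a topological space $T$, let $\operatorname{frag}(g,T)$ be the infimum of the numbers $c>0$ with the following property: every nonempty $S\subset T$ has a nonempty relatively open subset $W$ with $\operatorname{diam}g(W)\le c$. We put $\operatorname{diam}\emptyset=0$.

The first lemma is Rosenthal's independence argument [22, 23], with the constant recorded.

**Lemma 2.1.** *Let $A_1,A_2,\dots$ be sets of continuous real functions on a topological space $T$, and let $z$ be a bounded function lying in the pointwise closure of each $A_k$. If $\operatorname{frag}(z,T)>2\delta>0$, then there are $u_k\in A_k$ such that $\sup_T|\sum a_ku_k|\ge\delta\sum|a_k|$ for all finitely supported real sequences $(a_k)$.*

**Proof.** There are $c>2\delta$ and a nonempty $S\subset T$ such that $\operatorname{diam}z(W)>c$ for every nonempty relatively open $W\subset S$. Let $m$ be the infimum of $\sup_Wz$ over these $W$. Put $\eta:=(c-2\delta)/2$ and choose such a set $W_0$ with $\sup_{W_0}z<m+\eta$. Set $\beta:=m-\eta$ and $\alpha:=m+\eta-c$, so that $\beta-\alpha=2\delta$. Every nonempty relatively open subset of $W_0$ contains a point where $z>\beta$ and a point where $z<\alpha$.

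We choose the $u_k$ inductively so that, for each $k$, all the $2^k$ sets obtained by prescribing either $u_j>\beta$ or $u_j<\alpha$ for each $j\le k$ meet $W_0$. Given $u_1,\dots,u_k$, pick two points as above in the trace on $W_0$ of each of these open sets. Then take $u_{k+1}\in A_{k+1}$ satisfying the same strict inequalities as $z$ at these finitely many points.

Given $a_1,\dots,a_k$, choose $t$ such that $u_j(t)>\beta$ if $a_j\ge0$ and $u_j(t)<\alpha$ if $a_j<0$. Choose $t'$ with the opposite pattern. Then $\sum a_j(u_j(t)-u_j(t'))\ge2\delta\sum|a_j|$, which gives the estimate. $\square$

A continuous surjection $\pi:M\to T$ between compact Hausdorff spaces is *irreducible* if no proper closed subset of $M$ is mapped onto $T$. By Zorn's lemma and compactness, every continuous surjection between such spaces has an irreducible restriction onto $T$. If $\pi$ is irreducible, then
$$\text{every nonempty open }W\subset M\text{ contains }\pi^{-1}(V)\text{ for some nonempty open }V\subset T,\tag{3}$$
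as one sees by taking $V=T\setminus\pi(M\setminus W)$. The next lemma is a standard category argument for such maps.

**Lemma 2.2.** *Let $\pi:M\to\Delta$ be irreducible and let $h:M^k\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous. Then $h$ is constant on $\pi^{-1}(t_1)\times\dots\times\pi^{-1}(t_k)$ for all $(t_1,\dots,t_k)$ in a residual subset of $\Delta^k$.*

**Proof.** The product map $\Pi:M^k\to\Delta^k$ also satisfies (3). For $c\in\mathbb Q$, let $G_c$ be the union of the open sets $V\subset\Delta^k$ such that $\Pi^{-1}(V)$ is either contained in $\{h>c\}$ or disjoint from it.

Let $V\subset\Delta^k$ be nonempty and open. If the open set $\Pi^{-1}(V)\cap\{h>c\}$ is empty, then $V\subset G_c$. Otherwise it contains $\Pi^{-1}(V')$ for some nonempty open $V'$, and then $V'\subset V\cap G_c$. Thus $G_c$ is open and dense. Finally, $h$ is constant on the fibre of each point of $\bigcap_{c\in\mathbb Q}G_c$. $\square$

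Let $(e_i)$ be the unit vectors of $\ell^1$. A point $a$ is *regular* for a function $\varphi$ on an open subset of $\ell^1$ if the derivative $\partial_i\varphi(a)$ of $s\mapsto\varphi(a+se_i)$ at $0$ exists for every $i$. The following lemma combines Ekeland's principle [7] with the classical device of averaging over a Hilbert cube (see [2, Chapter 6]).

**Lemma 2.3.** *Let $B:=\{a\in\ell^1:\|a\|_1<r\}$ and let $\varphi:B\to\mathbb R$ be convex and continuous. Suppose that $w\in\ell^\infty$ and $\varepsilon\ge0$ satisfy*
$$\varphi(a)\ge\varphi(0)+\langle w,a\rangle-\varepsilon\qquad\text{for all }a\in B.$$
*Then for each $\lambda>\varepsilon/r$ there are a probability space $(\Theta,P)$ and regular points $a_\theta\in B$, $\theta\in\Theta$, such that the functions $\theta\mapsto\partial_i\varphi(a_\theta)$ are measurable and uniformly bounded, and*
$$\Big|w_i-\int_\Theta\partial_i\varphi(a_\theta)\,dP\Big|\le\lambda\qquad\text{for all }i.$$

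**Proof.** Give $\Theta:=[-1,1]^{\mathbb N}$ the product $P$ of the normalized Lebesgue measures. The map $b(\theta):=(2^{-i}\theta_i)_i$ is continuous from $\Theta$ into the unit ball of $\ell^1$. Choose $r'<r$ with $\lambda r'>\varepsilon$. For $0<s<r-r'$ put
$$\psi(a):=\int_\Theta\varphi(a+sb(\theta))\,dP\qquad(\|a\|_1<r-s).$$
Fix $s$ so small that $\psi(0)-\varphi(0)+\varepsilon<\lambda r'$.

For a given $a$, the set $a+sb(\Theta)$ is compact. Since $\varphi$ is locally Lipschitz, it is Lipschitz with one constant $L$ on all balls of some fixed radius centred in this set. In particular $\psi$ is continuous.

The one-sided partial derivatives of $\varphi$ are Borel functions, and a convex function of one variable is differentiable off a countable set. By Fubini's theorem, $a+sb(\theta)$ is therefore regular for almost every $\theta$. The partial derivatives there are bounded by $L$, and dominated convergence gives
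$$\partial_i\psi(a)=\int_\Theta\partial_i\varphi(a+sb(\theta))\,dP.$$

Since $\int\langle w,b(\theta)\rangle\,dP=0$, we have $\psi-w\ge\varphi(0)-\varepsilon$. Ekeland's principle on the closed ball of radius $r'$ provides a point $a$ which minimizes $\psi-w+\lambda\|\cdot-a\|_1$ on that ball and satisfies
$$\psi(a)-\langle w,a\rangle+\lambda\|a\|_1\le\psi(0).$$
This inequality gives $\|a\|_1<r'$. Minimality then gives $|\partial_i\psi(a)-w_i|\le\lambda$ for all $i$. It remains to put $a_\theta:=a+sb(\theta)$ and to discard a null set. $\square$

We now show that averaging does not increase $\operatorname{frag}$. Related qualitative facts about the first Baire class appear in [3, 12]. We need the exact constant, and obtain it from a measurable version of the oscillation derivation of [10].

Let $T$ be a compact metric space and $(\Theta,P)$ a probability space. A *random rank* on $T$ is a family of maps $\nu_\theta:T\to[0,\kappa]$, where $\kappa$ is a countable ordinal, such that:

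* (R1) for all $\theta$ and $t$, one has $\nu_\theta\le\nu_\theta(t)$ on some neighbourhood of $t$;
* (R2) for each nonempty compact $N\subset T$, the map $\theta\mapsto\max_N\nu_\theta$ is measurable.

The maximum in (R2) exists by (R1) and compactness. The *associated pseudometric* is
$$d(s,t):=P\{\theta:\nu_\theta(s)\ne\nu_\theta(t)\}.$$
By (R1) and Fatou's lemma,
$$t\mapsto\int h(\nu_\theta(t))\,dP\ \text{ is upper semicontinuous for each bounded nondecreasing real function }h.\tag{4}$$

In the next two lemmas $Q\subset T$ is countable, the functions $g_\theta:Q\to[-L,L]$ are such that $\theta\mapsto g_\theta(q)$ is measurable for each $q$, and $\bar g(q):=\int g_\theta(q)\,dP$.

**Lemma 2.4.** *Suppose that $\operatorname{frag}(g_\theta,Q)<c$ for all $\theta$. After a null set is removed from $\Theta$, there is a random rank on $T$ with the following property. For all $t\in T$ and $\eta>0$, some neighbourhood $N$ of $t$ satisfies*
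$$|\bar g(q)-\bar g(q')|\le c+2L\big(\eta+d(q,t)+d(q',t)\big)\qquad\text{for all }q,q'\in N\cap Q.\tag{5}$$

**Proof.** Fix a countable base $\mathcal V$ of $T$. For countable ordinals $\alpha$ define recursively
$$F_\alpha(\theta):=T\setminus\bigcup\{V:V\in\mathcal V_\beta(\theta),\ \beta<\alpha\},$$
$$\mathcal V_\alpha(\theta):=\{V\in\mathcal V:\operatorname{diam}g_\theta(V\cap Q\cap F_\alpha(\theta))\le c\}.$$
The sets $F_\alpha(\theta)$ decrease and the families $\mathcal V_\alpha(\theta)$ increase with $\alpha$. Since $Q$, $\mathcal V$ and $\alpha$ are countable, induction shows that the events $\{q\in F_\alpha(\theta)\}$ and $\{V\in\mathcal V_\alpha(\theta)\}$ are measurable.

For each $V$, the nondecreasing function $\alpha\mapsto P\{V\in\mathcal V_\alpha(\theta)\}$ is eventually constant on the countable ordinals. Hence there is a countable $\kappa$ with $\mathcal V_\kappa(\theta)=\mathcal V_{\kappa+1}(\theta)$ for almost every $\theta$. Discard the other $\theta$.

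We claim that $F_{\kappa+1}(\theta)=\emptyset$. Otherwise some $V\in\mathcal V_{\kappa+1}(\theta)$ meets $F_{\kappa+1}(\theta)$. This is immediate if $F_{\kappa+1}(\theta)$ misses $Q$, and follows from $\operatorname{frag}(g_\theta,Q)<c$ if it does not. But such a $V$ belongs to $\mathcal V_\kappa(\theta)$, so it is disjoint from $F_{\kappa+1}(\theta)$, a contradiction.

Let $\nu_\theta(t)\le\kappa$ be the least $\alpha$ such that $t$ lies in a member of $\mathcal V_\alpha(\theta)$. Then (R1) holds, and
$$t\in F_{\nu_\theta(t)}(\theta).\tag{6}$$
For compact $N$, the inequality $\max_N\nu_\theta\le\alpha$ means that finitely many members of $\mathcal V_\alpha(\theta)$ cover $N$. This gives (R2).

Fix $t$ and $\eta$. For a ball $N$ centred at $t$, let $G_N$ be the event that $N$ is contained in a member of $\mathcal V_{\nu_\theta(t)}(\theta)$. These events increase to $\Theta$ as the radius decreases to $0$, so we may choose $N$ with $P(G_N)\ge1-\eta$. Let $q,q'\in N\cap Q$. If $\theta\in G_N$ and $\nu_\theta(q)=\nu_\theta(q')=\nu_\theta(t)$, then (6) gives $|g_\theta(q)-g_\theta(q')|\le c$. The remaining $\theta$ have total probability at most $\eta+d(q,t)+d(q',t)$. Integration yields (5). $\square$

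**Lemma 2.5.** *One has $\operatorname{frag}(\bar g,Q)\le\sup_\theta\operatorname{frag}(g_\theta,Q)$.*

**Proof.** Let $c$ exceed the supremum, and take the random rank of Lemma 2.4. Choose summable numbers $b_\alpha>0$, $\alpha\le\kappa$, and put $h(\alpha):=\sum_{\beta\le\alpha}b_\beta$. Let $S\subset Q$ be nonempty. By (4) and Baire's theorem, the restriction of $s\mapsto\int h(\nu_\theta(s))\,dP$ to the compact set $\overline S$ is continuous at some point $t$.

Let $s_n\to t$ in $\overline S$, and put $H_n(\theta):=h(\nu_\theta(t))-h(\nu_\theta(s_n))$. These functions are uniformly bounded and $\int H_n\,dP\to0$. By (R1), their negative parts tend to $0$ pointwise. Thus $\int|H_n|\,dP\to0$, and every subsequence has a further subsequence tending to $0$ almost everywhere.

The inequality $\nu_\theta(s_n)<\nu_\theta(t)$ forces $H_n(\theta)\ge b_{\nu_\theta(t)}$. Along such a further subsequence we therefore have, for almost every $\theta$, that $\nu_\theta(s_n)=\nu_\theta(t)$ eventually. It follows that $d(s_n,t)\to0$.

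By (5), for each $\eta>0$ there is now an open neighbourhood $N$ of $t$ with $\operatorname{diam}\bar g(N\cap S)\le c+6L\eta$. The set $N\cap S$ is nonempty, so $\operatorname{frag}(\bar g,Q)\le c$. $\square$

## 3. Variational characterizations of weak precompactness

The following local statement contains the main construction.

**Proposition 3.1.** *Let $f$ be a proper function on $X$ and $p$ a continuous seminorm, and suppose that $x_0^*+rK_p\subset\operatorname{dom}f^*$ with $r>0$. Let $\varepsilon\ge0$ and let $(x_n)$ be a $(p,\delta)$-sequence such that*
$$\limsup_n\big(f(x_n)-\langle x_0^*,x_n\rangle\big)\le-f^*(x_0^*)+\varepsilon.\tag{7}$$
*If $0<\delta'<\delta-\varepsilon/r$, then there is $x^*\in x_0^*+rK_p$ with the following properties.*

(a) *One has $\operatorname{frag}(z,K_p)>2\delta'$ for every linear form $z$ on $E_p$ such that*
$$z(y)\le f^*(x^*+y)-f^*(x^*)\qquad\text{for all }y\in E_p.\tag{8}$$

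(b) *Every minimizing sequence of $f-x^*$ has a $(p,\delta')$-subsequence.*

**Proof.** *Step 1: a generic sequence in $\Delta$.* By (1), the map $\pi(y):=(\langle y,x_n\rangle/\delta)_n$ sends the compact set
$$\{y\in K_p:|\langle y,x_n\rangle|=\delta\text{ for all }n\}$$
continuously onto $\Delta$. Restrict it to a compact subset $M$ such that $\pi:M\to\Delta$ is irreducible. We choose a sequence $(t_i)$ in $\Delta$ such that:

* (G1) for all $k$ and all $a\in\mathbb Q^k$, the function $(y_1,\dots,y_k)\mapsto f^*(x_0^*+\sum_{i\le k}a_iy_i)$ is constant on $\pi^{-1}(t_1)\times\dots\times\pi^{-1}(t_k)\subset M^k$;
* (G2) the $t_i$ are distinct, and both $\{t_i:i\text{ even}\}$ and $\{t_i:i\text{ odd}\}$ are dense in $\Delta$;
* (G3) for each $k$ there are infinitely many $n$ with $t_i(n)=(-1)^i$ for all $i\le k$.

Since $f^*$ is weak\* lower semicontinuous, Lemma 2.2 shows that (G1) holds on a residual subset of $\Delta^{\mathbb N}$. Each of (G2) and (G3) is a countable conjunction of dense open conditions. So the sequence exists by Baire's theorem. Put $Q:=\{t_i:i\in\mathbb N\}$.

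*Step 2: a convex function on a ball of $\ell^1$.* Call $(y_i)$ a *lifting* if $y_i\in M$ and $\pi(y_i)=t_i$ for all $i$. Given a lifting, define
$$\varphi(a):=f^*\Big(x_0^*+\sum_{i=1}^\infty a_iy_i\Big)\qquad\text{on }B:=\{a\in\ell^1:\|a\|_1<r\},\tag{9}$$
the series converging in $E_p$. This function is finite, convex and lower semicontinuous on an open ball of a Banach space, so it is continuous. By (G1), its values at finitely supported rational points are the same for all liftings. Hence *$\varphi$ does not depend on the lifting.*

Put $w_i:=(-1)^i\delta$. If $a\in B$ is supported in $\{1,\dots,k\}$, then for the infinitely many $n$ provided by (G3),
$$\varphi(a)\ge\langle x_0^*,x_n\rangle-f(x_n)+\langle w,a\rangle.$$
By (7) and continuity, $\varphi(a)\ge\varphi(0)+\langle w,a\rangle-\varepsilon$ for all $a\in B$.

*Step 3: an oscillating gradient.* Apply Lemma 2.3 with $\varepsilon/r<\lambda<\delta-\delta'$, and put $g_\theta(t_i):=\partial_i\varphi(a_\theta)$. The average $\bar g$ satisfies $(-1)^i\bar g(t_i)\ge\delta-\lambda$ for all $i$. By (G2),
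$$\operatorname{frag}(\bar g,Q)\ge2(\delta-\lambda)>2\delta'.$$
Lemma 2.5 therefore yields a regular point $a\in B$ such that the function $g(t_i):=\partial_i\varphi(a)$ has $\operatorname{frag}(g,Q)>2\delta'$. Fix $c>2\delta'$ and a nonempty $S\subset Q$ such that $\operatorname{diam}g(W)>c$ for every nonempty relatively open $W\subset S$.

*Step 4: choice of the lifting.* Since $\varphi$ does not depend on the lifting, we are free to choose the lifting after $a$ and $S$. Take a compact $M'\subset M$ which $\pi$ maps irreducibly onto $\overline S$. Choose a lifting with $y_i\in M'$ whenever $t_i\in S$, and set
$$x^*:=x_0^*+\sum_{i=1}^\infty a_iy_i.$$

Let $z$ satisfy (8). By (9), we have $s\,z(y_i)\le\varphi(a+se_i)-\varphi(a)$ for all small real $s$. Hence $z(y_i)=g(t_i)$ for all $i$. By (3), each nonempty relatively open $W\subset M'$ contains $M'\cap\pi^{-1}(V)$ for some nonempty relatively open $V\subset\overline S$. Then $V\cap S\ne\emptyset$ and $z(W)\supset g(V\cap S)$, so $\operatorname{diam}z(W)>c$. Thus $\operatorname{frag}(z,K_p)\ge c$, which proves (a).

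*Step 5: minimizing sequences.* Let $(u_n)$ be minimizing for $f-x^*$. From $\langle x^*+y,u_n\rangle-f(u_n)\le f^*(x^*+y)$ we get
$$\limsup_n\langle y,u_n\rangle\le f^*(x^*+y)-f^*(x^*)\qquad\text{for all }y\in E_p.$$
The right side is finite on $(r-\|a\|_1)K_p$. The uniform boundedness principle in $E_p$ then gives $\sup_np(u_n)<\infty$. So $(u_n)$ has a pointwise cluster point $z$ on $E_p$, which is linear, is bounded on $K_p$ and satisfies (8).

By (a), Lemma 2.1 applies on $K_p$ with $A_k:=\{u_n:n\ge k\}$. It gives a $(p,\delta')$-sequence $(u_{n_k})$ with $n_k\ge k$. Passing to increasing indices proves (b). $\square$

To reach an entire sublevel set we must take $r$ large while remaining in the set of test functionals. The next lemma allows this.

**Lemma 3.2.** *Let $(x_n)$ be a $(p,\delta)$-sequence, let $D$ be a nonempty absolutely convex tame set, and let $0<\delta_1<\delta$. There is a seminorm $q\le p$ such that $K_q\subset D^\circ$ and some tail of $(x_n)$ is a $(q,\delta_1)$-sequence.*

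**Proof.** Let $q$ be the gauge of $\{p\le1\}+D$. Then $q\le p$, and $q\le1$ on $D$, so $K_q\subset D^\circ$.

Suppose that no tail is a $(q,\delta_1)$-sequence. Then there are disjoint finite sets $I_k$ and vectors $v_k=\sum_{n\in I_k}a_nx_n$ with $\sum_{n\in I_k}|a_n|=1$ and $q(v_k)<\delta_1$. Choose $d_k\in D$ with $p(v_k-\delta_1d_k)\le\delta_1$. Since $(v_k)$ is a $(p,\delta)$-sequence,
$$\delta_1\,p\Big(\sum b_kd_k\Big)\ge(\delta-\delta_1)\sum|b_k|$$
for all finitely supported $(b_k)$. This contradicts the tameness of $D$. $\square$

We can now prove the main theorem.

**Theorem 3.3.** *Let $f$ be a proper function on a real Hausdorff locally convex space, and let $U\subset\operatorname{dom}f^*$ be tamely open, for instance Mackey open. Suppose that $L_f(x_0^*,\gamma)$ contains a $(p,\delta)$-sequence for some $x_0^*\in U$ and $\gamma\in\mathbb R$. Then for each $\delta'\in(0,\delta)$ there is $x^*\in U$ such that every minimizing sequence of $f-x^*$ has a $(p,\delta')$-subsequence.*

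**Proof.** Take a nonempty absolutely convex tame set $D$ with $x_0^*+D^\circ\subset U$, and put $\varepsilon:=\gamma+f^*(x_0^*)\ge0$. Choose $\delta_1\in(\delta',\delta)$, and then $r>0$ with $\varepsilon/r<\delta_1-\delta'$.

Lemma 3.2, applied to $rD$, gives a seminorm $q\le p$ with $x_0^*+rK_q\subset U$, together with a $(q,\delta_1)$-sequence in $L_f(x_0^*,\gamma)$. This sequence satisfies (7). Proposition 3.1 provides $x^*\in U$ such that all minimizing sequences of $f-x^*$ have $(q,\delta')$-subsequences. Since $q\le p$, these are $(p,\delta')$-sequences. $\square$

**Proof of Theorem 1.3.** The sets $L_f(x^*,\gamma)$, $x^*\in U$, are bounded by (2). If one of them contained an $\ell^1$-sequence, Theorem 3.3 and (1) would give a perturbation by an element of $U$ with no weakly Cauchy minimizing sequence. So they are tame. They are therefore weakly precompact when $X$ is metrizable. $\square$

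**Proof of Theorem 1.2.** If $C$ is weakly precompact, any maximizing sequence has a weakly Cauchy subsequence. The converse is Theorem 1.3 with $f=\iota_C$ and $U=X^*$, since $C=L_f(0,0)$. $\square$

The quantitative James theorem of [5] involves a factor $2$, which is shown there to be unavoidable. For weak precompactness we obtain an identity. If $A$ is a bounded subset of a normed space, let $\rho(A)$ be the supremum of the $\delta>0$ for which $A$ contains a $(\|\cdot\|,\delta)$-sequence, with $\rho(A)=0$ if there is none.

**Corollary 3.4.** *Let $C$ be a nonempty bounded subset of a real normed space $X$. For every nonempty Mackey open set $U\subset X^*$,*
$$\rho(C)=\sup_{x^*\in U}\ \inf\big\{\rho(\{u_n:n\in\mathbb N\}):(u_n)\text{ is maximizing for }x^*\text{ in }C\big\}.$$

**Proof.** The inequality $\ge$ is clear, and $\le$ is Theorem 3.3 for $f=\iota_C$. $\square$

A maximizing sequence in $C$ is also maximizing in the convex hull $\operatorname{co}C$. So the corollary gives $\rho(\operatorname{co}C)=\rho(C)$, in the same way as James' theorem gives Krein's theorem. See [21] for earlier quantitative results on convex hulls of weakly precompact sets.

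For unit balls we get the following characterization.

**Corollary 3.5.** *A real Banach space $X$ contains an isomorphic copy of $\ell^1$ if and only if some $x^*\in X^*$ has no weakly Cauchy maximizing sequence in the unit ball $B_X$. In that case, for each $\delta\in(0,1)$, the functionals all of whose maximizing sequences in $B_X$ have a $(\|\cdot\|,\delta)$-subsequence form a Mackey dense subset of $X^*$.*

**Proof.** The first assertion follows from Theorem 1.2 and Rosenthal's theorem. If $X$ contains $\ell^1$, James' distortion theorem [9] says that $\rho(B_X)=1$. Now apply Theorem 3.3 to $\iota_{B_X}$ and each nonempty Mackey open set. $\square$

**Remark 3.6.** (Necessity of the assumptions) The class of neighbourhoods $D^\circ$ in Theorem 3.3 cannot be enlarged by the polar of any other bounded absolutely convex set. Indeed, suppose that such a set $D$ is not tame, and let $f$ be its gauge. Then $f-x^*$ attains its minimum at $0$ for every $x^*\in D^\circ$, whereas $L_f(0,1)\supset D$ is not tame. Taking $D=B_{\ell^1}$ shows that norm open sets do not suffice in Theorem 1.3.

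Metrizability cannot be dropped from Theorem 1.2. The set $[-1,1]^\Delta$ is compact in $\mathbb R^\Delta$, so every continuous functional attains its supremum on it. Yet the sequence of coordinate functions $t\mapsto t(n)$ has no weakly Cauchy subsequence.

## 4. Range of the subdifferential and Baire classes

In this section $X$ is a real Banach space, identified with its image in $X^{**}$, and $B_{X^*}$ carries the weak\* topology. For $x^*\in\operatorname{dom}f^*$ and $\varepsilon\ge0$ we write
$$\partial_\varepsilon f^*(x^*):=\{z\in X^{**}:\langle z,y\rangle\le f^*(x^*+y)-f^*(x^*)+\varepsilon\text{ for all }y\in X^*\}$$
and $\partial f^*:=\partial_0f^*$. Let $\mathcal B_1(X)$ be the set of weak\* limits in $X^{**}$ of sequences from $X$, and put
$$\mathcal F(X):=\{z\in X^{**}:\operatorname{frag}(z,B_{X^*})=0\}.$$
By Baire's theorem, $\mathcal B_1(X)\subset\mathcal F(X)$. Equality holds when $X$ is separable. Indeed, the members of $\mathcal F(X)$ are then of the first Baire class on the compact metrizable space $B_{X^*}$, and such elements of $X^{**}$ are weak\* limits of sequences from $X$ by Odell and Rosenthal [16].

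The generalised James theorem (see [13, 14]) says that if $\partial f^*$ meets $X$ at every point of a norm open set, then its values there are contained in $X$. The same is true of $\mathcal F(X)$.

**Theorem 4.1.** *Let $f$ be a proper function on a real Banach space $X$, and let $U\subset\operatorname{dom}f^*$ be norm open. If $\partial f^*(x^*)\cap\mathcal F(X)\ne\emptyset$ for all $x^*\in U$, then $\partial f^*(x^*)\subset\mathcal F(X)$ for all $x^*\in U$. When $X$ is separable, $\mathcal F(X)$ may be replaced by $\mathcal B_1(X)$.*

**Proof.** Suppose that $x_0^*\in U$ and $z_0\in\partial f^*(x_0^*)$ satisfy $\operatorname{frag}(z_0,B_{X^*})>2\delta>0$. Replacing $f$ by its closed convex hull does not change $f^*$, so we may take $f$ convex. The epigraph of $f^{**}$ is then the weak\* closure of that of $f$ (see [18, Lemma 4.1]). Since $f^{**}(z_0)=\langle z_0,x_0^*\rangle-f^*(x_0^*)$, the point $z_0$ lies in the weak\* closure of each set
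$$A_k:=L_f\big(x_0^*,-f^*(x_0^*)+1/k\big).$$

Lemma 2.1 gives a $(\|\cdot\|,\delta)$-sequence with $x_k\in A_k$. It satisfies (7) with $\varepsilon=0$. Choose $r>0$ with $x_0^*+rB_{X^*}\subset U$. By Proposition 3.1(a), there is $x^*\in U$ such that $\partial f^*(x^*)$ misses $\mathcal F(X)$, a contradiction. $\square$

For separable spaces, the generalised James theorem and Theorem 4.1 are the two ends of a transfinite scale, which we now describe. Let $d$ be a pseudometric on a topological space $T$, not necessarily related to its topology. For $A\subset T$ and $c>0$, put
$$A'_{d,c}:=\{t\in A: V\cap A\text{ has }d\text{-diameter}>c\text{ for every neighbourhood }V\text{ of }t\}.$$
Let $A^\alpha_{d,c}$ be the transfinite iterates, starting from $A^0_{d,c}=A$ and taking intersections at limit ordinals. Transfinite induction gives the following rules.

* The set $A^\alpha_{d,c}$ increases with $A$, and $A^{\alpha+\beta}_{d,c}=(A^\alpha_{d,c})^\beta_{d,c}$.
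* If $O$ is open, then $(A\cap O)^\alpha_{d,c}=A^\alpha_{d,c}\cap O$.
* If $d\le\tilde d+\eta$ on $A\times A$, then $A^\alpha_{d,c+\eta}\subset A^\alpha_{\tilde d,c}$.

For a real function $g$ we write $A^\alpha_{g,c}$ when $d(s,t)=|g(s)-g(t)|$.

If $X$ is separable and $\xi$ is a countable ordinal, the *small Baire class* of order $\xi$ (see [10]) is
$$\mathcal B_1^\xi(X):=\{z\in X^{**}:(B_{X^*})^{\omega^\xi}_{z,c}=\emptyset\text{ for all }c>0\}.$$
These classes increase with $\xi$, and their union is $\mathcal B_1(X)$. The class $\mathcal B_1^0(X)$ consists of the elements that are weak\* continuous on $B_{X^*}$, so it equals $X$. We need one more lemma on random ranks.

**Lemma 4.2.** *Let $\xi$ be a countable ordinal and let $(\nu_\theta)$ be a random rank on a compact metric space $T$, with associated pseudometric $d$. If all the values $\nu_\theta(t)$ are less than $\omega^\xi$, then $T^{\omega^\xi}_{d,c}=\emptyset$ for every $c>0$.*

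**Proof.** We argue by induction on $\xi$. For $\xi=0$ we have $d=0$, and the claim is clear.

Let $\xi>0$ and $\eta>0$. If $\xi$ is a limit, choose $\xi_m\uparrow\xi$ with $\xi_m<\xi$ and put $\alpha_m:=\omega^{\xi_m}$. If $\xi=\zeta+1$, put $\alpha_m:=\omega^\zeta m$. For some $m\in\mathbb N$, the event $\{\max_T\nu_\theta\ge\alpha_m\}$ has probability less than $\eta$. Replacing $\nu_\theta$ by $0$ on this event changes $d$ by at most $\eta$. Since $\eta$ is arbitrary, it suffices to prove $T^{\omega^\xi}_{d,6\eta}=\emptyset$ when all values are less than $\alpha_m$. In the limit case this follows from the induction hypothesis.

Suppose that $\xi=\zeta+1$. Write
$$\nu_\theta(t)=\omega^\zeta k_\theta(t)+\mu_\theta(t),\qquad k_\theta(t)\in\{0,\dots,m-1\},\quad\mu_\theta(t)<\omega^\zeta.$$
Put $v(t):=\int k_\theta(t)\,dP$ and $T_j:=\{v\ge j\eta\}$ for $j=0,1,\dots$. Then $T_0=T$, and $T_j=\emptyset$ for large $j$. So it is enough to show that
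$$(T_j)^{\omega^\zeta}_{d,6\eta}\subset T_{j+1}\qquad\text{for all }j.\tag{10}$$

Fix $t\in T_j\setminus T_{j+1}$. By (R1) and (R2), there is a closed ball $N$ centred at $t$ such that the event $G:=\{\max_N\nu_\theta=\nu_\theta(t)\}$ has $P(\Theta\setminus G)<\eta/m$. For $s\in N\cap T_j$,
$$\eta>v(t)-v(s)\ge P\big(G\cap\{k_\theta(s)\ne k_\theta(t)\}\big)-mP(\Theta\setminus G).$$
Hence $P(G\cap\{k_\theta(s)\ne k_\theta(t)\})<2\eta$.

For $s\in N$, put $\tilde\nu_\theta(s):=\mu_\theta(s)$ if $\theta\in G$ and $k_\theta(s)=k_\theta(t)$, and $\tilde\nu_\theta(s):=0$ otherwise. For $\theta\in G$, this is the composition of $\nu_\theta|_N$ with a nondecreasing map depending only on $k_\theta(t)$. Thus $(\tilde\nu_\theta)$ is a random rank on $N$ with values less than $\omega^\zeta$.

Its pseudometric $\tilde d$ satisfies $d\le\tilde d+5\eta$ on $N\cap T_j$, by the probability estimates above. The induction hypothesis gives $N^{\omega^\zeta}_{\tilde d,\eta}=\emptyset$, and so $(N\cap T_j)^{\omega^\zeta}_{d,6\eta}=\emptyset$. As $t$ is interior to $N$, we get $t\notin(T_j)^{\omega^\zeta}_{d,6\eta}$. This proves (10). $\square$

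The case $\xi=0$ of the next theorem is the known separable generalised James theorem.

**Theorem 4.3.** *Let $X$ be a separable real Banach space and $\xi$ a countable ordinal. Let $f$ be a proper function on $X$ and let $U\subset\operatorname{dom}f^*$ be norm open. If $\partial f^*(x^*)\cap\mathcal B_1^\xi(X)\ne\emptyset$ for all $x^*\in U$, then $\partial f^*(x^*)\subset\mathcal B_1^\xi(X)$ for all $x^*\in U$.*

**Proof.** Put $T:=B_{X^*}$, a compact metrizable space. Suppose that $x_0^*\in U$, $z_0\in\partial f^*(x_0^*)$ and $T^{\omega^\xi}_{z_0,4c}\ne\emptyset$ for some $c>0$.

Choose a countable $Q\subset T$ such that, for every $\alpha\le\omega^\xi$, the graph of $z_0$ over $Q\cap T^\alpha_{z_0,4c}$ is dense in its graph over $T^\alpha_{z_0,4c}$. By induction, $Q^\alpha_{z_0,4c}=Q\cap T^\alpha_{z_0,4c}$ for these $\alpha$. Hence
$$Q^{\omega^\xi}_{z_0,4c}\ne\emptyset.\tag{11}$$
In particular $Q$ is infinite. Enumerate it without repetitions as $(y_i)$.

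Take $r>0$ with $x_0^*+rT\subset U$ and define $\varphi$ by (9). Apply Lemma 2.3 with $w_i=\langle z_0,y_i\rangle$, $\varepsilon=0$ and $\lambda=c$. The functions $g_\theta(y_i):=\partial_i\varphi(a_\theta)$ are bounded by some $L>0$, and $|z_0-\bar g|\le c$ on $Q$.

For each $\theta$, the hypothesis provides $z_\theta\in\mathcal B_1^\xi(X)$ in the subdifferential of $f^*$ at $x_0^*+\sum_i(a_\theta)_iy_i$. Since $a_\theta$ is regular, $z_\theta|_Q=g_\theta$. In particular $\operatorname{frag}(g_\theta,Q)=0$, so Lemma 2.4 applies with the constant $c$. In the notation of its proof, induction on $\alpha$ gives $F_\alpha(\theta)\subset T^\alpha_{z_\theta,c}$. By (6), all values of the resulting random rank are less than $\omega^\xi$.

Put $\eta:=c/(6L)$. If $A\subset Q$ and $t\in A\setminus A'_{d,\eta}$, then $d(q,t)\le\eta$ for all $q\in A$ near $t$, and (5) shows that $t\notin A'_{\bar g,2c}$. Iterating this and using Lemma 4.2, we obtain
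$$Q^{\omega^\xi}_{z_0,4c}\subset Q^{\omega^\xi}_{\bar g,2c}\subset T^{\omega^\xi}_{d,\eta}=\emptyset.$$
This contradicts (11). $\square$

Part (a) of the last corollary is James' theorem for these classes. Part (b) is their counterpart of [18, Theorem 4.2] in Banach spaces.

**Corollary 4.4.** *Let $X$ be a real Banach space and $Z=\mathcal F(X)$. Alternatively, let $X$ be separable and let $Z$ be $\mathcal B_1(X)$ or one of the classes $\mathcal B_1^\xi(X)$.*

(a) *Let $K$ be the weak\* closed convex hull in $X^{**}$ of a nonempty bounded set $C\subset X$. If every $x^*\in X^*$ attains its maximum over $K$ at some point of $K\cap Z$, then $K\subset Z$.*

(b) *Let $f$ be a proper function on $X$ such that $\operatorname{dom}f^*$ is norm open and $\partial f^*(x^*)$ meets $Z$ for every $x^*\in\operatorname{dom}f^*$. Then $\partial_\varepsilon f^*(x^*)\subset Z$ for all $x^*\in\operatorname{dom}f^*$ and $\varepsilon\ge0$.*

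**Proof.** (a) For $f=\iota_C$, the set $\partial f^*(x^*)$ consists of the maximizers of $x^*$ over $K$. In particular $\partial f^*(0)=K$. Apply Theorem 4.1 or Theorem 4.3 with $U=X^*$.

(b) By the same theorems, the range of $\partial f^*$ lies in $Z$. The Brøndsted–Rockafellar theorem [4], applied to $f^*$ on $X^*$, shows that each element of $\partial_\varepsilon f^*(x^*)$ is a norm limit of elements of that range. Finally, $Z$ is norm closed, because a perturbation of norm $\eta$ changes the diameters occurring in its definition by at most $2\eta$. $\square$

**Remark 4.5.** (Failure beyond the first class) For a countable ordinal $\alpha\ge2$, let $\mathcal B_\alpha(X)$ be the set of weak\* limits of sequences from $\bigcup_{1\le\beta<\alpha}\mathcal B_\beta(X)$. Take $X=C[0,1]$ and a measure $\mu\in X^*$.

By the Hahn decomposition and regularity, $\mu^+$ and $\mu^-$ are carried by disjoint sets $A^+$ and $A^-$, each of which is an increasing union of compact sets $A_n^\pm$. The functions $1_{A_n^+}-1_{A_n^-}$ define elements of $\mathcal B_1(X)$. So $z:=1_{A^+}-1_{A^-}$ belongs to $\mathcal B_2(X)\cap B_{X^{**}}$, and $\langle z,\mu\rangle=\|\mu\|$. Thus every functional attains its maximum over $B_{X^{**}}$ in $\mathcal B_2(X)$.

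However, each $\mathcal B_\alpha(X)$ has the cardinality $\mathfrak c$ of the continuum. The ball $B_{X^{**}}$ has at least $2^{\mathfrak c}$ elements, because $X^*$ contains $\ell^1([0,1])$. Therefore Corollary 4.4(a) fails for $Z=\mathcal B_\alpha(C[0,1])$ for every countable $\alpha\ge2$.
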